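\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}

\title{Average more, memorize less:\\
Tight bounds for model averaging in non-convex\\ stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case generalization error
of the model obtained by averaging the weights of $M$ independent runs of the
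stochastic gradient method (SGM) on a Lipschitz, $\beta$-smooth, non-convex
loss over a ball. The formula holds for every sample size $n$, every $M$, and
every non-increasing sequence of step sizes bounded by $1/\beta$.

For step sizes $c/t$, Hardt, Recht and Singer bounded the error after $T$ steps
by $T^{q/(q+1)}/n$, where $q=\beta c$. Averaging lowers the exponent to
$q/(2q+1)$ and permits $\sqrt n$ times as many steps before the error exceeds
$n^{-1/2}$. Our main result is the matching lower bound. It shows that the runs
can then agree on a memorized copy of the sample, so that no amount of
averaging delays constant error by more than a factor $\log n$.
\end{abstract}

\section{Introduction}

A simple way to use many machines is to run the \emph{stochastic gradient
method} (SGM) on each of them, with the same data and different random seeds,
and to average the resulting weights. This is a classical method for parallel
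optimization~\cite{ZWSL}, and a variant of it is widely used to combine
fine-tuned neural networks~\cite{soups}.

Hardt, Recht and Singer~\cite{HRS} count model averaging among the operations
that make SGM more stable. Their Theorem~4.7 concerns the iterates of one run
on a convex loss, and it gains a factor of two. For non-convex losses, their
Theorem~3.12 rests on a \emph{burn-in} argument. The first $m$ steps touch at
most $m$ of the $n$ examples, so these steps can be written off at a cost of
$m/n$. We ask how far averaging can improve this second bound. The answer is
roughly as follows.

\begin{center}
\emph{Averaging independent runs reduces the cost of burn-in from $m/n$ to
$\sqrt m/n$,\\ and it stops helping once every run has seen every example.}
\end{center}

Early in training, different runs memorize different examples, and averaging
dilutes what they have memorized. Later, all runs have seen nearly the same
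examples. We construct a smooth loss under which they then compute nearly the
same encoding of the sample, whatever the order in which the examples arrived.
This encoding survives averaging.

\subsection{Our contributions}

Theorem~\ref{thm:main} shows that the worst-case generalization error of the
average of $M$ runs is of order
\[
\cV+\frac{\cU}{M}.
\]
Here $\cU$ is the burn-in bound of~\cite{HRS}, and $\cV$ is the same
expression with a smaller cost of burn-in. Both are explicit functions of $n$
and the step sizes. The upper bound is short. Most of the paper concerns the
lower bound, which holds for the generalization error itself, loses no
logarithmic factors, and is attained in dimension polynomial in $n$.

In Section~\ref{sec:rates} we evaluate the formula. For step sizes $c/t$ and
$q=\beta c$, the orders of magnitude are these.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
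 & one run & many runs\\ \hline
error when $T\le n^{1+1/(2q)}$ & $T^{q/(q+1)}/n$ & $T^{q/(2q+1)}/n$\\
steps until the error is $n^{-1/2}$ & $n^{1/2+1/(2q)}$ & $n^{1+1/(2q)}$\\
steps until the error is constant & $n^{1+1/q}$ & $n^{1+1/q}\log n$
\end{tabular}
\end{center}
With a constant step size that is not too small, one run can overfit within an
epoch, while the average of many runs is safe for $\ln n$ epochs and no longer.

In Section~\ref{sec:other} we show that uniform stability cannot detect this
gain. We also show that the gain cannot be obtained by averaging the iterates
of one run with step sizes $c/t$, or by averaging predictions. Coordinating the
seeds does not enlarge it.

Like the non-convex results of~\cite{HRS}, ours concern the difference between
test and training loss. An average of good models need not have small training
loss. Whether it does can be checked on the training set, and has been studied
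experimentally in~\cite{Frankle,soups}.

\subsection{Related work}

Uniform stability is due to Bousquet and Elisseeff~\cite{BE}. The analysis
of~\cite{HRS} was refined through on-average notions of stability
in~\cite{KL,LY}, and Zhang \emph{et al.}~\cite{Zhang22} studied its tightness
for a single run. Averages along one trajectory~\cite{SWA} were analyzed
through stability by Wang \emph{et al.}~\cite{Wang}.

Averaging over seeds is a form of bagging, whose stability was studied by
Elisseeff, Evgeniou and Pontil~\cite{EEP}. The work closest to our upper bound
is that of Soloff, Barber and Willett~\cite{SBW1,SBW2}. They prove that bagging
any algorithm with bounded outputs in a Hilbert space makes it stable on
average, and that their bound is sharp among arbitrary algorithms. Our
Lemma~\ref{lem:bessel} is their inequality. Applied to an entire run of SGM, it
becomes vacuous after $\ln n$ epochs. We apply it only to the burn-in period.
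For instance, at $T=n^{1+1/(2q)}$ the direct application gives nothing and
\cite{HRS} gives $n^{-1/(2q+2)}$, while the correct order for many runs is
$n^{-1/2}$. We know of no earlier lower bound on the generalization error of
averaged runs in this setting.

Lower bounds on the generalization error of gradient methods have mostly been
proved for convex losses~\cite{AKL,ZTZ,VKL,BL}. From this literature, and from
Burla and Livni~\cite{BL} in particular, we take the plan of recording the
sample in one block of coordinates and translating it into a codeword in
another. Here the translation must be smooth, must give nearly the same answer
for different seeds, and must leave the entire smoothness budget available for
amplification. Our code is the product feature map that appears, for example,
in~\cite{SS}. We make the translation smooth with an extension theorem of
Wells~\cite{Wells,ALM}. Drori and Shamir~\cite{DS} used smooth interpolation to
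prove optimization lower bounds for SGM.

\section{Stability of averaged iterative algorithms}\label{sec:setup}

Let $\Omega$ be the unit ball of $\R^d$. A \emph{problem} consists of a
dimension $d$, a distribution over a set $Z$ of examples, a loss $f(w;z)$, and
a starting point $w_0\in\Omega$. For an i.i.d.\ sample $S=(z_1,\dots,z_n)$ with
$n\ge2$, the population and empirical risks are
\[
R[w]=\E_z f(w;z),\qquad R_S[w]=\frac1n\sum_{i=1}^n f(w;z_i).
\]
A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz.

\begin{definition}
A problem is \emph{admissible} if, for every $z$, the function $f(\cdot\,;z)$
takes values in $[0,1]$ and is $1$-Lipschitz and $1$-smooth on $\Omega$.
\end{definition}

Fix step sizes $1\ge\alpha_1\ge\dots\ge\alpha_T>0$. A \emph{run} of SGM draws a
\emph{seed} $(i_1,\dots,i_T)$ uniformly from $\{1,\dots,n\}^T$ and computes
\[
w_t=\Pi_\Omega\bigl(w_{t-1}-\alpha_t\nabla f(w_{t-1};z_{i_t})\bigr),
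\]
where $\Pi_\Omega$ is the Euclidean projection. Let $\bar w$ be the average of
the last iterates of $M$ independent runs on $S$. We study
\[
\egen=\E\bigl[R[\bar w]-R_S[\bar w]\bigr]
\qquad\text{and}\qquad
\epsilon^\star=\sup|\egen|,
\]
where the supremum is over admissible problems. Other fixed values of the
Lipschitz constant, the smoothness $\beta$ and the radius affect only constant
factors, once $\alpha_t$ is replaced by $\beta\alpha_t$.

For $0\le m\le T$, set
\[
G_m=\prod_{t=m+1}^T(1+\alpha_t),\qquad
\Gamma_m=G_m-1=\sum_{t=m+1}^T\alpha_tG_t,\qquad
\rho_m=\sqrt{\frac{e^{m/n}-1}{n}}.
\]
The two quantities in our result are
\begin{equation}
\cU=\min\Bigl\{1,\ \min_m\Bigl(\frac mn+\frac{\Gamma_m}n\Bigr)\Bigr\},
\qquad
\cV=\min\Bigl\{1,\ \min_m\Bigl(\rho_m+\frac{\Gamma_m}n\Bigr)\Bigr\}.
\end{equation}
For $m\le n$ we have $\sqrt m\le n\rho_m\le\sqrt{2m}$. In particular,
$\cV\le\sqrt2\,\cU$.

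\subsection{Properties of averages}

Given $m$, let $\mathcal E_i$ be the event that $i\notin\{i_1,\dots,i_m\}$. The
first lemma is the argument of~\cite{HRS}, written for general step sizes.

\begin{lemma}\label{lem:growth}
Let $S$ and $S'$ differ only in position $i$, and let $\delta_t$ be the
distance between the runs on $S$ and $S'$ with a common seed. Then
$\E[\delta_T\mid\mathcal E_i]\le2\Gamma_m/n$ for every $m$, and
$\E\delta_T\le2\,\cU$.
\end{lemma}

\begin{proof}
Projection does not increase distances, so
$\delta_t\le(1+\alpha_t)\delta_{t-1}+2\alpha_t\one{i_t=i}$. Hence
\begin{equation}\label{eq:growth}
\max_t\delta_t\le2\sum_{t=1}^T\alpha_tG_t\one{i_t=i}.
\end{equation}
This gives the first claim. The second follows because $\delta_T\le2$ and
$\P(\mathcal E_i^c)\le m/n$.
\end{proof}

Next, conditioning on the absence of a typical example barely moves the mean
of a run. Write $\mu(S)=\E w_T$ and $\mu_i(S)=\E[w_T\mid\mathcal E_i]$, with
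expectations over the seed.

\begin{lemma}[\cite{SBW1,SBW2}]\label{lem:bessel}
If $\rho_m\le1$, then
$\frac1n\sum_i\|\mu_i(S)-\mu(S)\|^2\le12\rho_m^2$ for every $S$.
\end{lemma}

\begin{proof}
Let $p=1-(1-1/n)^m$ and $\xi_i=\one{\mathcal E_i}-(1-p)$. The covariance matrix
of the $\xi_i$ has diagonal entries $p(1-p)$. Its off-diagonal entries are all
equal to $(1-2/n)^m-(1-1/n)^{2m}\le0$, and they are at least $-p(1-p)/(n-1)$
because the matrix is positive semidefinite. Its norm is therefore at most
$\frac n{n-1}p(1-p)$. It follows that
$\sum_i(\E X\xi_i)^2\le\frac n{n-1}p(1-p)\E X^2$ for every real random variable
$X$.

Apply this to each coordinate of $w_T$. Since $\mu_i-\mu=\E[w_T\xi_i]/(1-p)$
and $\|w_T\|\le1$,
\[
\frac1n\sum_i\|\mu_i-\mu\|^2\le\frac{p}{(n-1)(1-p)}
\le\frac1{(n-1)^2}\int_0^me^{\xi/(n-1)}d\xi
\le\frac{n^2}{(n-1)^2}\,e^{\frac m{n(n-1)}}\rho_m^2 .
\]
The assumption gives $e^{m/n}\le n+1$, so the exponential factor is at most
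$(n+1)^{1/(n-1)}\le3$.
\end{proof}

The last lemma handles finitely many runs by Lindeberg's replacement method.

\begin{lemma}\label{lem:swap}
Let $(W_j,W_j')$, $j\le M$, be i.i.d.\ pairs of points of $\Omega$, and let $F$
be $1$-Lipschitz and $1$-smooth on $\Omega$. Then
\[
\Bigl|\E F\Bigl(\frac1M\sum_jW_j\Bigr)-\E F\Bigl(\frac1M\sum_jW_j'\Bigr)\Bigr|
\le\|\E W_1-\E W_1'\|+\frac1M\E\|W_1-W_1'\|.
\]
\end{lemma}

\begin{proof}
Replace $W_j$ by $W_j'$ for one $j$ at a time. Let $Y$ be the contribution of
the other $M-1$ terms to the average. The segment from $Y+W_j/M$ to $Y+W_j'/M$
lies within distance $1/M$ of $Y$. Hence $F(Y+W_j/M)-F(Y+W_j'/M)$ differs from
$\langle\nabla F(Y),W_j-W_j'\rangle/M$ by at most $\|W_j-W_j'\|/M^2$. Take
expectations, use that $Y$ is independent of $(W_j,W_j')$, and sum over $j$.
\end{proof}

\section{Generalization of Averaged Stochastic Gradient Method}\label{sec:main}

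\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for all $n\ge2$, all $M\ge1$ and
all step sizes $1\ge\alpha_1\ge\dots\ge\alpha_T>0$,
\[
c\Bigl(\cV+\frac{\cU}M\Bigr)\ \le\ \epsilon^\star\ \le\ 7\,\cV+\frac{2\,\cU}M .
\]
The lower bound is attained by a problem of dimension $O(n^6)$ on which the
projection is never active.
\end{theorem}

\subsection{Proof idea: Memorization that survives averaging}

For the upper bound, we compare the mean of a run with its mean conditioned on
$\mathcal E_i$. This costs $\rho_m$, whereas discarding the event
$\mathcal E_i^c$ costs $m/n$.

For the lower bound, let $m$ be the index at which the two terms in $\cV$ or
$\cU$ balance, and let $k=\min\{m,n\}$. We design a loss that takes each run
through three phases. The run first \emph{records} the examples it sees, giving
about $k$ of them a mark of size $1/k$. It then \emph{writes} a codeword of
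norm about $1/G_m$ that depends on the marks in a Lipschitz way. Finally it
\emph{amplifies} the codeword to constant norm, at the largest rate that
smoothness allows. Each mark now rotates the codeword by an angle
$\theta\approx G_m/k$.

The loss on an example reads the corresponding angle through a quadratic form.
A fraction $k/n$ of the sample is marked, so one run has error about
$\theta k/n\approx G_m/n$. At the average of $M$ runs, the quadratic form
splits into $M^2$ terms. The diagonal terms contribute $G_m/(nM)$, which
accounts for $\cU/M$. The other terms contribute in full when the records of
two runs differ in $O(1/\theta^2)$ places. They differ in about $ke^{-m/n}$
places, so the requirement is $G_m/n\lesssim\rho_m$. This accounts for $\cV$.

\subsection{The upper bound}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by a fresh example. Since $S^{(i)}$ is
distributed as $S$ and is independent of $z_i$,
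\[
\egen=\frac1n\sum_i\E\bigl[f(\bar w(S^{(i)});z_i)-f(\bar w(S);z_i)\bigr].
\]
Condition on the samples and use common seeds. Lemmas~\ref{lem:swap}
and~\ref{lem:growth} give
\[
|\egen|\le\frac1n\sum_i\E\|\mu(S)-\mu(S^{(i)})\|+\frac{2\,\cU}M .
\]
If $\cV=1$, the bound is trivial. Otherwise take the $m$ that attains $\cV$,
and pass from $\mu(S)$ to $\mu_i(S)$, then to $\mu_i(S^{(i)})$, and then to
$\mu(S^{(i)})$. The middle distance is at most $2\Gamma_m/n$ by
Lemma~\ref{lem:growth}. The other two have equal expectations, and by
Lemma~\ref{lem:bessel} each is at most $\sqrt{12}\,\rho_m$ on average over $i$.
The total is at most $7\,\cV$. \qed

\subsection{A loss that memorizes}\label{sec:loss}

We use the following dimension-free extension theorem. See Theorem~3.4
of~\cite{ALM} and the equivalent conditions in the introduction there.

\begin{theorem}[\cite{Wells,ALM}]\label{thm:wells}
Let $E\subseteq\R^d$, $F\colon E\to\R$ and $g\colon E\to\R^d$ satisfy
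\[
|F(p')-F(p)-\langle g(p),p'-p\rangle|\le B\|p-p'\|^2,\qquad
\|g(p)-g(p')\|\le B\|p-p'\|
\]
for all $p,p'\in E$. Then $F$ extends to a $CB$-smooth function on $\R^d$ whose
gradient on $E$ is $g$. The constant $C$ is universal.
\end{theorem}

\paragraph{Parameters.}
Fix $K\ge1$ and call a time $t$ \emph{late} if $G_t\le K$.
Theorem~\ref{thm:main} needs only $K=1$. In this section, $c$ and $C$ denote
positive constants that depend only on $K$. Let $b=e^{-26}/(48K)$, and let
$\eta>0$ be a sufficiently small constant, also depending only on $K$. Put
$C_0=5e^{4/\eta+6}/b$.

Take $m\ge1$, set $k=\min\{m,n\}$, and assume that
\begin{equation}\label{eq:range}
C_0\le G_m\le3k .
\end{equation}
The \emph{duration} of a set of steps is the sum of their step sizes. Let $m_1$
be the first index for which $(m,m_1]$ has duration at least $4/\eta$. Let
$m_2$ be the first index for which $(m_1,m_2]$ has duration at least $4$. Both
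exist because $(m,T]$ has duration at least $\ln G_m$, and $(m,m_2]$ has
duration at most $4/\eta+6$. Define
\[
a=\frac1{60k},\qquad r=\frac1{2G_{m_2}},\qquad\theta=\frac ar .
\]
Then $G_{m_2}\ge5/b$, and
\begin{equation}\label{eq:theta}
10r\le b,\qquad \frac{cG_m}k\le\theta\le\frac{G_m}{30k}\le\frac1{10}.
\end{equation}

\paragraph{The code.}
Examples are uniform on $Z=\{1,\dots,N\}$, where $N=2n$. For
$\vartheta\in\R^N$, let
\[
\psi(\vartheta)=\bigotimes_{z\in Z}(\cos\vartheta_z,\ \sin\vartheta_z).
\]
This is a unit vector with entries indexed by $\{0,1\}^N$. Its partial
derivatives are orthonormal, so $\psi$ is $1$-Lipschitz. Let $X_z$ be the
symmetric permutation matrix that flips bit $z$ of the index. For
$\vartheta,\vartheta'\in[0,\theta]^N$,
\begin{equation}\label{eq:kernel}
\langle\psi(\vartheta),X_z\psi(\vartheta')\rangle
=\sin(\vartheta_z+\vartheta_z')\prod_{z'\ne z}\cos(\vartheta_{z'}-\vartheta'_{z'})
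\ge\frac{\vartheta_z}2\,e^{-\|\vartheta-\vartheta'\|^2}.
\end{equation}
For $x\in\R^N$, let $u(x)$ be $x/a$ with each coordinate clipped to $[0,1]$.
The map $\Psi(x)=\psi(\theta u(x))$ is $(1/r)$-Lipschitz.

The next lemma provides a potential that writes $\Psi(x)$ into a second block
of coordinates and exerts no force on $x$.

\begin{lemma}\label{lem:write}
There is a $C$-smooth function $H(x,v)$ such that, for all $x$ and all
$0\le\lambda\le r$,
\[
H(x,\lambda\Psi(x))=r\lambda,\qquad\nabla H(x,\lambda\Psi(x))=(0,r\Psi(x)).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:wells} with $B=1$. Two of the prescribed gradients
differ by $r\|\Psi(x)-\Psi(x')\|\le\|x-x'\|$. Since $\Psi$ has unit norm, the
remainder in the first condition is
\[
r\lambda'\bigl(1-\langle\Psi(x),\Psi(x')\rangle\bigr)
=\frac{r\lambda'}2\|\Psi(x)-\Psi(x')\|^2\le\frac12\|x-x'\|^2.\qedhere
\]
\end{proof}

\paragraph{The loss.}
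The parameter is $w=(h,x,y)$ with $y=(s,v)$. The scalars $h$ and $s$ serve as
clocks, $x\in\R^N$ holds the marks, and $v\in\R^{2^N}$ holds the codeword. We
reduce the dimension in Appendix~\ref{app:dim}.

Fix infinitely differentiable cutoffs $\gamma,\kappa,\chi\colon\R\to[0,1]$ as
follows. The function $\gamma$ equals $1$ on $(-\infty,\frac18]$ and $0$ on
$[\frac14,\infty)$. The function $\kappa$ equals $1$ on $[2,8]$ and $0$ outside
$(1,10)$. The function $\chi$ is non-decreasing, and equals $0$ on
$(-\infty,2]$ and $1$ on $[3,\infty)$. Let
\[
\nu(\xi)=\max\bigl\{\xi/2,\ \min\{\xi-5r,\ b\}\bigr\},\qquad
P(x)=\sum_{z}\int_0^{x_z}\min\{\xi,2a-\xi\}\,d\xi .
\]
The loss is $f(w;z)=\frac12-F_0(w)-\eta F_1(w;z)$, where
\begin{align*}
F_0(w)&=\frac12\int_0^h\min\{\xi,\tfrac12-\xi\}\,d\xi+\int_0^{\|y\|}\nu(\xi)\,d\xi,\\
F_1(w;z)&=\underbrace{\gamma(h)\Bigl(P(x)+\frac{x_z}{60}\Bigr)}_{\text{record}}
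+\underbrace{\kappa\Bigl(\frac{\|y\|}r\Bigr)H(x,v)}_{\text{write}}
+\underbrace{\chi\Bigl(\frac{\|y\|}b\Bigr)\langle v,X_zv\rangle}_{\text{read}} .
\end{align*}
The starting point has $x_0=0$, $v_0=0$,
\[
h_0=\frac18\prod_{t\le m_1}(1+\alpha_t/2)^{-1},\qquad
s_0=r\prod_{t\le m_2}(1+\alpha_t/2)^{-1}.
\]

The smoothness constant determines the exponent in the final rate, so we
cannot afford to lose any factor in it.

\begin{lemma}\label{lem:adm}
The problem is admissible. On $\Omega$, the absolute value, the gradient norm
and the smoothness constant of $\eta F_1$ are at most $1/32$.
\end{lemma}

\begin{proof}
We first bound these three quantities by $C$ for $F_1$. For the recording term,
use that $P$ is $1$-smooth and vanishes at $0$ together with its gradient. For
the writing term, $H(x,0)=0$ and $\|\nabla H(x,0)\|=r$. Hence $|H|\le Cr^2$ and
$\|\nabla H\|\le Cr$ wherever $\|y\|\le10r$. The first two derivatives of the
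cutoff are bounded by $C/r$ and $C/r^2$, so the product rule gives the claim.
The reading term is handled in the same way at scale $b$, and it is a quadratic
form of norm one where $\|y\|\ge3b$. The assertion about $\eta F_1$ follows for
small $\eta$.

On $\Omega$ we have $\|\nabla F_0(w)\|\le\|w\|/2+b$ and $|F_0|\le\frac14+b$.
Thus $f$ is $1$-Lipschitz and takes values in $[0,1]$.

If $\|y\|\le10r$ or $\|y\|\ge2b$, then $\nu(\|y\|)=\|y\|/2$. In these regions
the gradient of $f$ has Lipschitz constant at most $\frac12+\frac1{32}$ along
segments. In the remaining region the writing and reading terms vanish, and $f$
is a function of $(h,x)$ plus a function of $y$. The first is
$(\frac12+\frac1{32})$-smooth. The second has Hessian eigenvalues
$-\nu'(\|y\|)$ and $-\nu(\|y\|)/\|y\|$, which lie in $[-1,0]$. Splitting a
segment among the three regions shows that $f$ is $1$-smooth.
\end{proof}

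\subsection{The trajectory of a run}

The next two lemmas hold for every sample and every seed. They show inductively
that $|h_t|$, $\|x_t\|$ and $\|y_t\|$ are at most $\frac12$ before projection,
so the projection is never active. Inequalities between vectors are entrywise.
We call $u=u(x_{m_2})$ the \emph{record} of the run.

\begin{lemma}[Recording]\label{lem:record}
For $t\le m_2$ we have $0<h_t\le\frac12$, $0<s_t\le r$, $v_t=0$, $x_t\ge0$ and
$\|x_t\|\le\frac12$, and $x_t$ is supported on $S$. Moreover,
$h_{m_2}\ge\frac14$, $s_{m_2}=r$, and the record satisfies
\[
\sum_zu_z\le150k,\qquad u_{z_i}\ge\min\{1,Y_i\},
\]
where $Y_i=\sum_{t\le m_1}\omega_t\one{i_t=i}$ and
$\omega_t=k\eta\alpha_t\prod_{t<t'\le m_1}(1+\eta\alpha_{t'})$.
\end{lemma}

\begin{proof}
While $\|y\|\le r$, step $t$ multiplies $y$ by $1+\alpha_t/2$. This gives the
claims about $s$ and $v$, and the writing term is inactive up to time $m_2$. In
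the same way, $h$ increases to $h_{m_1}=\frac18$. For $h\in[\frac18,\frac14]$,
Lemma~\ref{lem:adm} gives $-\partial_hf\in[\frac1{32},\frac14]$. So $h$ enters
$[\frac14,\frac12]$ by time $m_2$. There $-\partial_hf=\frac12(\frac12-h)$, and
$h$ never leaves this interval.

With $e_t=\eta\alpha_t\gamma(h_{t-1})\in[0,1]$, the marks follow the update
\[
x_z\ \leftarrow\ x_z+e_t\Bigl(\min\{x_z,2a-x_z\}+\frac{\one{z_{i_t}=z}}{60}\Bigr).
\]
A coordinate stays at $0$ until its example is used. It does not decrease while
it is below $a$, and once it reaches $a$ it never falls below $a$. Below $a$
the recursion is linear, and $e_t=\eta\alpha_t$ for $t\le m_1$. Solving it
gives $u_{z_i}\ge\min\{1,Y_i\}$.

At most $k$ examples are used in the first $m$ steps. Let $\Sigma_t$ be the sum
of the other coordinates of $x_t$. Then $\Sigma_t=0$ for $t\le m$, and
$\Sigma_t+\frac1{60}\le(1+\eta\alpha_t)(\Sigma_{t-1}+\frac1{60})$. Hence
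$\Sigma_t\le e^{4+6\eta}/60\le e^5/60$, and
$\sum_zu(x_t)_z\le(1+e^5)k\le150k$ for all $t\le m_2$.

Finally, the excess $\Xi_t=\sum_z(x_{t,z}-2a)_+$ obeys
$\Xi_t\le(1-e_t)\Xi_{t-1}+e_t/60$, so $\Xi_t\le\frac1{60}$. Since
$\min\{x_z,2a\}\le2a\,u(x)_z$, we get
$\|x_t\|\le2a\sqrt{150k}+\frac1{60}<\frac12$.
\end{proof}

\begin{lemma}[Writing and amplification]\label{lem:amplify}
For $t\ge m_2$ we have $h_t\in[\frac14,\frac12]$, $x_t=x_{m_2}$,
$\|y_t\|\le\frac12$, $s_t>0$ and $v_t\ge0$. If $z\notin S$, then $v_t$ vanishes
on all entries whose bit $z$ is $1$. At every late time,
\[
s_t\ge6b,\qquad v_t\ge\frac{\eta b}4\,\psi(\theta u).
\]
\end{lemma}

\begin{proof}
The claim about $h$ was shown above, and it switches off the recording term. At
$y=0$, the $y$-gradients of $f$ and $F_1$ vanish. By Lemma~\ref{lem:adm},
$-\nabla_yf$ therefore has norm at most $\|y\|$, and its outward component is
at least $\|y\|/2-\|y\|/32$. Thus
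\[
(1+\alpha_t/4)\|y_{t-1}\|\le\|y_t\|\le(1+\alpha_t)\|y_{t-1}\| .
\]
The right side gives $\|y_t\|\le rG_{m_2}=\frac12$. The left side gives, for
$\xi>0$ and $A\ge1$,
\begin{equation}\label{eq:dwell}
\text{the steps that start with $\|y\|\in[\xi,A\xi]$ have duration at most }
5\ln A+1 .
\end{equation}

\emph{Writing.} Consider the steps that start with $r\le\|y\|\le10r$. Their
duration is at most $13$. We claim that they preserve $x=x_{m_2}$ and
$v=\lambda\psi(\theta u)$ with $0\le\lambda\le r$. At such a point,
Lemma~\ref{lem:write} shows that $x$ does not move and that
\[
y_t=\phi_ty_{t-1}+\alpha_t\eta\kappa r\,\bigl(0,\psi(\theta u)\bigr),\qquad
\phi_t=1+\alpha_t\Bigl(\frac12+\eta\kappa'\frac{\lambda_{t-1}}{\|y_{t-1}\|}\Bigr)\ge1,
\]
where $\kappa$ and $\kappa'$ are evaluated at $\|y_{t-1}\|/r$. So
$r\le s_t\le20r$ and
\[
\frac{\lambda_t}{s_t}=\frac{\lambda_{t-1}}{s_{t-1}}+\frac{\alpha_t\eta\kappa r}{s_t}.
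\]
Hence $\lambda_t/s_t\le13\eta$ and $\lambda_t\le260\eta r\le r$, which proves
the claim.

The norm of $y$ at most doubles in one step. So, once it has passed $8r$, the
steps that started in $[2r,8r]$ have duration at least $\ln2$. In these steps
$\kappa=1$ and $s_t\le16r$. Writing therefore ends with $\lambda/s\ge\eta/24$.

\emph{After writing.} In each later step, $x$ does not move and
\[
y_t=\phi_ty_{t-1}+2\alpha_t\eta\,\chi(\|y_{t-1}\|/b)\,(0,X_{z_{i_t}}v_{t-1})
\]
for a scalar $\phi_t$. Inductively $v\ge0$, and then $\phi_t\ge1$ because
$\chi'\ge0$. Thus $v/s$ is entrywise non-decreasing. Only bits that belong to
$S$ are flipped, and $u$ is supported on $S$, which gives the claim about
$z\notin S$. By~\eqref{eq:dwell}, the steps in which $\chi\ne0$ have duration
at most $5\ln\frac1{4b}+1$. For small $\eta$ they increase $\|v\|/s$ by a
factor of at most two. Hence $\|v\|\le26\eta s$, and so $s\ge\|y\|/2$.

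\emph{Amplification.} A late time $t$ exceeds $m_2$, since $G_{m_2}>K$. It
remains to show that $\|y_t\|\ge12b$, for then writing is complete and both
inequalities follow. Suppose that $\|y_t\|<12b$. The quantity
$\max\{\|y\|/2,\|y\|-5r\}$ never decreases. It is multiplied by exactly
$1+\alpha_{t'}$ in every step $t'$ that starts with $\|y\|\in[10r,b]$. The
other steps in $(m_2,t]$ start in $[r,10r]$ or $[b,12b]$, and
by~\eqref{eq:dwell} their duration is at most $26$. Therefore
\[
\|y_t\|\ge\frac r2\,e^{-26}\,\frac{G_{m_2}}{G_t}\ge\frac{e^{-26}}{4K}=12b,
\]
a contradiction.
\end{proof}

We now use the randomness of the seed. With small steps, one visit does not
complete a mark. The term $P$ makes partial marks grow, and this yields the
sharp exponent in the second bound below.

\begin{lemma}\label{lem:prob}
For every $S$ and $i$, we have $\E u_{z_i}\ge k/(4n)$. If $m\ge n$, then
$\P(u_{z_i}<1)\le e^{-m/n}$.
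\end{lemma}

\begin{proof}
The indices are independent, so for $\sigma>0$,
\begin{equation}\label{eq:mgf}
\E e^{-\sigma Y_i}\le\exp\Bigl(-\frac1n\sum_{t\le m_1}(1-e^{-\sigma\omega_t})\Bigr).
\end{equation}
We use repeatedly that $1-e^{-\xi}\ge\frac12\min\{1,\xi\}$ for $\xi\ge0$.

Suppose that $m\ge n$, and take $\sigma=1/(n\eta\alpha_m)$. The step sizes are
non-increasing, so for $t\le m$,
\[
\sigma\omega_t\ge(1+\eta\alpha_m)^{m-t}\ge\eta\alpha_m(m-t+1).
\]
Hence $\sum_{t\le m}e^{-\sigma\omega_t}\le1/(\eta\alpha_m)=n\sigma$. For
$m<t\le m_1$ we have $1-e^{-\sigma\omega_t}\ge\alpha_t/(2\alpha_m)$, and these
terms sum to at least $2n\sigma$. The sum in~\eqref{eq:mgf} is thus at least
$m+n\sigma$. By Markov's inequality,
$\P(Y_i<1)\le e^\sigma\E e^{-\sigma Y_i}\le e^{-m/n}$. In particular
$\E u_{z_i}\ge1-1/e$.

Suppose that $m<n$, and take $\sigma=1$. If $m\eta\alpha_m\ge1$, each of the
first $m$ terms in~\eqref{eq:mgf} is at least $\frac12$. Otherwise each term
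with $t>m$ is at least $m\eta\alpha_t/2$, and these sum to at least $2m$. In
both cases $\E u_{z_i}\ge1-\E e^{-Y_i}\ge1-e^{-m/(2n)}\ge m/(4n)$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Under~\eqref{eq:range}, the problem of Section~\ref{sec:loss} has
$\egen\ge cG_m/(nM)$. If also $G_m^2\le9ke^{m/n}$, then $\egen\ge cG_m/n$.
\end{proposition}

\begin{proof}
Fix $S$, and let $u^1,\dots,u^M$ be the records of the runs. By
Lemma~\ref{lem:amplify}, the average satisfies
\begin{equation}\label{eq:avg}
\bar s\ge3b,\qquad\bar v\ge\frac{\eta b}8\cdot\frac1M\sum_j\psi(\theta u^j),
\end{equation}
with a factor of two to spare. The cutoff $\chi$ equals $1$ at $\bar w$. So the
part of $f(\bar w;z)$ that depends on $z$ is $-\eta\Delta_z$, where
\[
\Delta_z=\gamma(\bar h)\,\bar x_z/60+\langle\bar v,X_z\bar v\rangle .
\]
This is nonnegative, and it is zero for $z\notin S$. Since $N=2n$,
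\[
R[\bar w]-R_S[\bar w]=\frac\eta n\sum_i\Delta_{z_i}-\frac\eta N\sum_z\Delta_z
\ge\frac\eta{2n}\sum_i\langle\bar v,X_{z_i}\bar v\rangle .
\]
Put $A_j=\frac1n\sum_iu^j_{z_i}$. The matrices $X_z$ have nonnegative entries,
so \eqref{eq:avg} and~\eqref{eq:kernel} give
\begin{equation}\label{eq:pairs}
R[\bar w]-R_S[\bar w]\ge\frac{c\theta}{M^2}\sum_{j,j'}A_j
\exp\bigl(-\theta^2\|u^j-u^{j'}\|^2\bigr).
\end{equation}
We have $\E A_j\ge k/(4n)$ by Lemma~\ref{lem:prob}, and $\theta k\ge cG_m$
by~\eqref{eq:theta}. The terms with $j=j'$ give the first claim.

Under the second hypothesis, $\theta^2\le e^{m/n}/(100k)$. It suffices to show
that every term of the sum has expectation at least $ck/n$. If $m<n$, then
$\|u^j-u^{j'}\|^2\le300k$ by Lemma~\ref{lem:record}, so the exponential is at
least $e^{-9}$. If $m\ge n$, let $B_j$ count the indices $i$ with
$u^j_{z_i}<1$. Then $A_j\ge1-B_j/n$, $\|u^j-u^{j'}\|^2\le B_j+B_{j'}$ and
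$\E B_j\le ne^{-m/n}$. The expectation of the term is at least
\[
\E\bigl[1-B_j/n-\theta^2(B_j+B_{j'})\bigr]\ge1-\frac1e-\frac1{50}>\frac12.\qedhere
\]
\end{proof}

When little amplification is available, a quadratic loss suffices.

\begin{lemma}\label{lem:quad}
There is an admissible problem with $d=1$ and
$\egen\ge c\min\{1,\Gamma_0\}/n$.
\end{lemma}

\begin{proof}
Let $f(w;z)=(w-z)^2/8$, with $z$ a uniform sign and $w_0=0$. The iterates stay
in $[-1,1]$, and $R[w]-R_S[w]=\frac w{4n}\sum_iz_i$. For every seed, $w_T$ is a
linear combination of the $z_i$ whose coefficients sum to
$1-\prod_t(1-\alpha_t/4)\ge1-G_0^{-1/4}$. The error is this sum divided by
$4n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to attain $c\,\cU/M$ and $c\,\cV$ on separate problems.

Let $m$ be the first index with $\Gamma_m\le\min\{m,n\}$. It exists and is
positive, since $\Gamma_T=0<\Gamma_0$. Then $G_m\le2k$. The condition fails at
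$m-1$, so $\cU\le2\Gamma_{m-1}/n\le4G_m/n$. If $G_m\ge C_0$, apply the first
part of Proposition~\ref{prop:lower}. Otherwise
$\cU\le\min\{4C_0,\Gamma_0\}/n$, and Lemma~\ref{lem:quad} applies.

Next let $m$ be the first index with $\Gamma_m\le n\min\{1,\rho_m\}$. As
before, $m\ge1$ and $\cV\le4G_m/n$. Since $n\rho_m\le\sqrt{ke^{m/n}}$, we have
$G_m\le1+\min\{n,\sqrt{ke^{m/n}}\}$. This implies both $G_m\le3k$ and
$G_m^2\le9ke^{m/n}$. If $G_m\ge C_0$, apply the second part of
Proposition~\ref{prop:lower}. Otherwise $\cV\le\min\{4C_0,\Gamma_0\}/n$, and
Lemma~\ref{lem:quad} applies. The bound on the dimension is proved in
Appendix~\ref{app:dim}.
\end{proof}

\section{Decaying and constant step sizes}\label{sec:rates}

We first take the step sizes of~\cite[Theorem~3.12]{HRS}. Here $\asymp$ and
$\lesssim$ hide factors that depend only on $q$.

\begin{corollary}\label{cor:decay}
Let $\alpha_t=\min\{1,q/t\}$ with $q>0$. Put $\Lambda=(T/n)^q/\sqrt n$ and
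$\ell=\ln(e+\Lambda)$. Then
\[
\epsilon^\star\asymp
\frac1M\min\Bigl\{1,\frac{T^{q/(q+1)}}n\Bigr\}
+\min\Bigl\{1,\ \frac{T^{q/(2q+1)}}n+\frac1n\Bigl(\frac T{n\ell}\Bigr)^q\Bigr\}.
\]
\end{corollary}

\begin{proof}
Up to constants, we may restrict the minima to $m\ge1$ and replace $\Gamma_m$
by $G_m\asymp(T/m)^q$. Balancing $m$ against $(T/m)^q$ gives $\cU$.

For $\cV$ we minimize $n\rho_m+G_m$. If $\Lambda\le1$, the two terms balance at
$m\asymp T^{2q/(2q+1)}\le n$, with value $T^{q/(2q+1)}\ge(T/n)^q$. If
$\Lambda>1$, the minimum has order $\sqrt n\,\Lambda/\ell^q=(T/(n\ell))^q$.
Indeed, $m=\min\{T,\lfloor n\ell\rfloor\}$ achieves this order. Every
$m\le2n\ell$ has $G_m\gtrsim\sqrt n\,\Lambda/\ell^q$, and every larger $m$ has
$n\rho_m\gtrsim\sqrt n\,\Lambda$. In this case
$T^{q/(2q+1)}=\sqrt n\,\Lambda^{1/(2q+1)}\lesssim\sqrt n\,\Lambda/\ell^q$.
\end{proof}

The table in the introduction follows. The corollary also says how many runs
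are worth making. At $T=n^{1+1/(2q)}$, the error falls as $1/M$ until
$M\asymp n^{q/(2q+2)}$, and it has order $n^{-1/2}$ from then on.

Theorem~3.12 of~\cite{HRS} does not project the iterates. Our lower bound holds
without projection. The proof of the upper bound gives $7D\cV+2D^2\cU/M$
whenever the iterates stay in a ball of radius $D\ge1$. For these step sizes,
$D=O(\log(eT))$ holds automatically. The exponents in
Corollary~\ref{cor:decay} therefore also bound the error of unprojected SGM.

\begin{corollary}\label{cor:const}
Let $\alpha_t=\alpha\in[4\ln(n)/n,\,1]$ and $T\ge n$. Then, up to universal
constants,
\[
\epsilon^\star\asymp\frac1M+\min\Bigl\{1,\sqrt{e^{T/n}/n}\Bigr\}.
\]
\end{corollary}

\begin{proof}
If $m\le T-n/2$, then $G_m\ge e^{\alpha n/4}\ge n$, so $\Gamma_m/n\ge\frac12$.
Every larger $m$ has $m/n\ge\frac12$ and $\rho_m\asymp\sqrt{e^{T/n}/n}$.
Finally, $\Gamma_T=0$.
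\end{proof}

\section{Other averaging operations}\label{sec:other}

We now examine which features of the procedure and of the analysis are
responsible for the gain.

\paragraph{Uniform Stability.}
The uniform stability of the average is the supremum of
$\E[f(\bar w(S);z)-f(\bar w(S');z)]$ over all $z$ and all samples $S,S'$ that
differ in one position. It does not improve with $M$.

\begin{proposition}
For every $M$, the largest uniform stability of $\bar w$ over admissible
problems lies between $\cU/64$ and $2\,\cU$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:growth} gives the upper bound. For the lower bound, let $d=1$,
$w_0=0$ and $Z=\{0,1\}$. Take $f(w;z)=\frac34-\int_0^wg-zw/4$, where $g(\xi)$
is $\xi$ clipped to $[-\frac12,\frac12]$. On the all-zero sample, every run
stays at $0$. If $z_i$ is changed to $1$, then $w_T\ge\min\{\frac12,Y/4\}$,
where $Y=\sum_t\alpha_tG_t\one{i_t=i}$. The numbers $\alpha_tG_t$ are
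non-increasing, so $\sum_t\min\{1,\alpha_tG_t\}=m+\Gamma_m$ for some $m$. As
in~\eqref{eq:mgf}, this gives $\E[1-e^{-Y}]\ge\cU/4$. Thus
$\E\bar w\ge\cU/16$, and $f(0;1)-f(\bar w;1)\ge\bar w/4$.
\end{proof}

\paragraph{Averaging the Iterates.}
The operation analyzed in~\cite[Theorem~4.7]{HRS} gains at most a constant
factor in the non-convex bound.

\begin{proposition}
Corollary~\ref{cor:decay} remains true if each run outputs
$\frac1T\sum_{t=1}^Tw_t$ in place of $w_T$.
\end{proposition}

\begin{proof}
The upper bound is unchanged because~\eqref{eq:growth} bounds every $\delta_t$.
For the lower bound take $K=2^q$, so that every $t\ge T/2$ is late. All
iterates have the signs and supports stated in Lemmas~\ref{lem:record}
and~\ref{lem:amplify}. Hence~\eqref{eq:avg} and the rest of
Proposition~\ref{prop:lower} hold. In Lemma~\ref{lem:quad}, every iterate with
$t\ge1$ has coefficient sum at least $\alpha_1/4$.
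\end{proof}

\paragraph{Averaging the Predictions.}
Regard $f(w;z)$ as the probability that a randomized classifier errs on $z$.
The uniform mixture of $M$ classifiers then has the average of their losses,
and so has the generalization error of a single run. In the worst case this has
order $\cU$ for every $M$. The gain requires that the average be taken in
parameter space.

\paragraph{Coordinated Seeds and Unequal Weights.}
The proof of Proposition~\ref{prop:lower} uses only the marginal distribution
of each seed. The lower bound therefore holds for every coupling of the seeds,
including one designed to make the runs see different examples. It also holds
for any fixed convex weights $\pi_j$ on the runs, because the diagonal
of~\eqref{eq:pairs} then has weight $\sum_j\pi_j^2\ge1/M$.

\paragraph{Random Permutations.}
The bounds of~\cite{HRS} are the same for sampling with replacement and for
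cycling through a random permutation. After averaging, the two rules differ.

\begin{proposition}
Suppose that each run cycles through its own random permutation. If $T\ge n$
and $\Gamma_0\ge1$, then $\epsilon^\star\ge c\min\{1,G_n/n\}$ for every $M$.
Moreover, Corollary~\ref{cor:decay} holds with $\ell$ replaced by $1$.
\end{proposition}

\begin{proof}
Let $m\ge n$. Each index occurs in each complete epoch, with a step size at
least as large as any in the next epoch. Hence
$\sum_{t\le m_1}\alpha_t\one{i_t=i}\ge\frac1n\sum_{n<t\le m_1}\alpha_t
\ge4/(\eta n)$, and $Y_i\ge4$. All records then equal the indicator of $S$, and
\eqref{eq:pairs} gives $\egen\ge cG_m/n$ under~\eqref{eq:range} alone. For the
first claim, take the first $m\ge n$ with $G_m\le3n$, and use
Lemma~\ref{lem:quad} if $G_m<C_0$.

Now let $\alpha_t=\min\{1,q/t\}$. For $m<n$, the first $m$ indices are distinct
and each has $u_{z_i}\ge\eta\min\{1,q\}$. So Lemma~\ref{lem:prob}, and with it
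the lower bound of Theorem~\ref{thm:main}, holds with constants depending on
$q$. Together with the first claim, this gives the lower bound with $\ell=1$.

For the upper bound, restrict to $m\le n/2$. The events $\mathcal E_i$ remain
exchangeable and negatively correlated, now with $p=m/n$, so the proof of
Lemma~\ref{lem:bessel} gives the bound $4m/n^2$. Also
$\P(i_t=i\mid\mathcal E_i)\le2/n$, and $\E\delta_T\le2\,\cU$ still follows
from~\eqref{eq:growth}. Hence
$\epsilon^\star\lesssim\cU/M+\min_{m\le n/2}(\sqrt m+G_m)/n$, which gives the
stated bound.
\end{proof}

With the step sizes of Corollary~\ref{cor:const}, two epochs therefore suffice
for constant error under the permutation rule. Sampling with replacement
requires $\ln n-O(1)$ epochs when $M$ is large.

\section{Future Work and Open Problems}

Theorem~\ref{thm:main} settles the worst case for one round of averaging with
fixed weights. Several nearby procedures are not covered.

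\paragraph{Repeated averaging.}
If the runs are averaged during training, each one is influenced by examples
that it has never drawn. Conditioning on $\mathcal E_i$ then no longer removes
example $i$. It would be useful to know which communication schedules retain
the gain.

\paragraph{Selected weights.}
In~\cite{soups}, the runs to be averaged are chosen on a validation set. Our
lower bound does not cover weights that depend on the runs. Must the entire
convex hull of polynomially many runs overfit in the worst case?

\paragraph{Warm-up.}
The upper bound holds for step sizes that are not monotone, but
Lemma~\ref{lem:prob} uses monotonicity. With warm-up, the steps that should be
written off need not form a prefix.

\paragraph{Natural losses.}
Our construction is artificial. We do not know whether standard neural networks
can agree on a memorized sample as early as it does.

\appendix

\section{Reducing the dimension}\label{app:dim}

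We compress the block $v$ in the problem of Section~\ref{sec:loss} and change
its error by at most $C\tau$. Under~\eqref{eq:range}, Lemma~\ref{lem:quad}
already gives error $c/n$ in dimension one. So only errors above $c/n$ need to
be preserved, and we may take $\tau$ to be a small constant multiple of $1/n$.

\paragraph{The projection.}
Let $\mathcal P=\{\psi(\vartheta):\vartheta\in\R^N\}$, and let $\mathcal K$ be
its convex hull. The set $\mathcal P$ contains the standard basis and the
partial derivatives of $\psi$. It is closed under negation and under every
$X_z$. A grid of angles gives a subset of size $e^{O(n^2)}$ that contains the
standard basis and approximates $\mathcal P$ within $\tau^2/100$ in $\ell_1$.

By the Johnson--Lindenstrauss lemma~\cite{JL}, the inner products among any $Q$
unit vectors are preserved within $\varepsilon$ by a linear map into dimension
$O(\varepsilon^{-2}\log Q)$. Apply it to this subset with
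$\varepsilon=\tau^2/2$. We obtain a map $J$ into dimension $O(n^6)$ with
$\|Jv\|\le2\|v\|_1$ for all $v$. Approximation and bilinearity give
\begin{equation}\label{eq:jl}
|\langle Jv,Jv'\rangle-\langle v,v'\rangle|\le\tau^2
\qquad\text{for all }v,v'\in\mathcal K .
\end{equation}

\paragraph{The new loss.}
Applying~\eqref{eq:jl} to the partial derivatives of $\psi$ shows that $J\psi$
is $\sqrt{1+N\tau^2}$-Lipschitz. Hence $\tilde\Psi=J\Psi/\|J\Psi\|$ is
$(4/r)$-Lipschitz and lies within $\tau^2$ of $J\Psi$. Lemma~\ref{lem:write}
holds for $\tilde\Psi$ with a larger universal constant.

Take a maximal $4\tau$-separated subset of $\mathcal K$ that contains $0$. For
each of its points $v$, prescribe at $Jv$ the value $\langle v,X_zv\rangle$ and
the gradient $2JX_zv$. For two such points, \eqref{eq:jl} gives
$\|Jv-Jv'\|^2\ge\frac34\|v-v'\|^2\ge12\tau^2$. It also shows that the remainder
and the squared gradient difference in Theorem~\ref{thm:wells} are
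$O(\|v-v'\|^2+\tau^2)$. We obtain a $C$-smooth function $Q_z$ that vanishes at
$0$ together with its gradient. By maximality of the subset, every
$v\in\mathcal K$ satisfies
\begin{equation}\label{eq:read}
|Q_z(Jv)-\langle v,X_zv\rangle|\le C\tau,\qquad
\|\nabla Q_z(Jv)-2JX_zv\|\le C\tau .
\end{equation}
Define the new loss with $\tilde\Psi$ in place of $\Psi$ and $Q_z$ in place of
the quadratic form. The proof of Lemma~\ref{lem:adm} applies, and we take
$\eta$ small enough for both problems.

\paragraph{Comparing the runs.}
Use a common seed, and call $(h,x,s,Jv)$ the image of $(h,x,s,v)$. Up to the
first iterate with $\|y\|>2b$, the two runs have the same $h$, $x$, $s$ and
$\lambda$. The new run is then within $\tau^2$ of the image of the old one.

The recursion in Lemma~\ref{lem:amplify} expresses $v_t/s_t$ as a nonnegative
combination of points of $\mathcal P$ with total weight at most $26\eta$. So
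$v_t\in\mathcal K$ throughout. By \eqref{eq:jl} and~\eqref{eq:read}, at the
image of each remaining iterate the new gradient is within $C\tau$ of the image
of the old gradient. The remaining steps have bounded duration
by~\eqref{eq:dwell}, and the new loss is $1$-smooth. The new run therefore
stays within $C\tau$ of the image of the old one, and in particular inside
$\Omega$. The same holds for the averages. Since $\bar v\in\mathcal K$ and
$\bar s\ge3b$, equations \eqref{eq:jl} and~\eqref{eq:read} show that the loss
of the average changes by at most $C\tau$ on every example. \qed

\end{document}
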